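\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\MHT}{\mathrm{MHT}}
\newcommand{\THT}{\mathrm{THT}}
\newcommand{\MEL}{\mathrm{MEL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\nxt}{{\circ}}
\newcommand{\prv}{{\bullet}}
\newcommand{\wnxt}{\widehat{\circ}}
\newcommand{\wprv}{\widehat{\bullet}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\release}{\mathbin{\mathsf{R}}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\trigger}{\mathbin{\mathsf{T}}}
\newcommand{\final}{\mathsf{F}}
\newcommand{\Lab}[1]{\mathbf{L}_{#1}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\df}{\mathit{df}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill QED\par}

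\begin{document}

\title{A Short Correctness Proof for Translating Metric into Temporal Answer Set Programming on Finite Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cabalar, Di\'eguez, Schaub and Schuhmann that their language-extending translation of metric into temporal formulas preserves Here-and-There models on finite traces, up to auxiliary atoms.
The proof needs no three-valued semantics, and it treats until, release, since and trigger, bounded or not, as a single case.
Its core is one use of distributivity and one minimal counterexample.
Strong faithfulness on finite traces follows.
Both results carry over to infinite traces for formulas without unbounded until and release.
\end{abstract}

\section{Introduction}

Specifications of dynamic systems often combine defaults with deadlines.
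Answer Set Programming (ASP) takes care of the defaults.
Its logical basis, the logic of Here-and-There (HT; Heyting 1930) together with Equilibrium Logic (Pearce 1997), has been combined with Linear Temporal Logic (LTL; Pnueli 1977) into the logics THT and TEL (Cabalar et al.\ 2018; Aguado et al.\ 2023).
Cabalar, Di\'eguez, Schaub and Schuhmann (2020b) added deadlines by bounding the scope of the temporal operators.
In their logics MHT and MEL, the formula
\begin{equation}\label{ex:wait}
  \mathit{wait}\until_3\mathit{served}
\end{equation}
says that a client is served now or at one of the next two steps, and waits until then.
Their main result, Theorem~2 of that paper, concerns a translation $\upsilon$ that removes such bounds by naming formulas with auxiliary atoms.
It states that, on finite traces, $\upsilon$ preserves the models over the original alphabet.
This is what makes temporal ASP solvers applicable to metric formulas.

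In this paper, we give a simpler proof of that theorem, for the same translation and all metric formulas.
The original proof sets up a second, three-valued semantics.
It passes five times through the eight cases formed by four binary operators and two kinds of bound.
Our proof works with the satisfaction relation and handles the eight cases at once.
The idea is that if some auxiliary atom had a wrong value, then a smallest formula for which this happens would hand its error on from one time point to the next, always in the same direction and without end.
A finite trace has no room for this.
The argument also closes a gap in the original induction, described in Section~\ref{sec:discussion}.

All proofs are given in Appendix~\ref{sec:proofs}. They rely on definitions only.

\section{Metric Equilibrium Logic}

We recall the logic of Cabalar et al.\ (2020b).
\emph{Metric formulas} over an alphabet $\A$ are given by
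\[
  \varphi ::= a \mid \bot \mid \top \mid \varphi_1\bowtie\varphi_2 \mid X\varphi \mid \varphi_1\otimes_n\varphi_2 ,
\]
where $a\in\A$ and ${\bowtie}\in\{\wedge,\vee,\to\}$.
The \emph{one-step operator} $X$ is next, weak next, previous or weak previous, and $\otimes$ is until, release, since or trigger.
The following table lists them in this order.
\[
\begin{array}{cc|cccc}
  X & \otimes & d & e & \oplus & \odot\\ \hline
  \nxt  & \until   & +1 & \bot & \vee   & \wedge\\
  \wnxt & \release & +1 & \top & \wedge & \vee\\
  \prv  & \since   & -1 & \bot & \vee   & \wedge\\
  \wprv & \trigger & -1 & \top & \wedge & \vee
\end{array}
\]
Whenever $X$ or $\otimes$ is given, the other symbols in the heading are read from its row.
Thus $d$ is the direction of the operator, and $e$ is the value of an empty $\oplus$.
The \emph{bound} $n$ is an integer or the symbol $\ell$.
We regard $\ell$ as greater than every integer and put $\ell-1=\ell$.
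Formulas other than atoms, $\bot$ and $\top$ are \emph{compound}.
We abbreviate $\varphi\to\bot$ by $\neg\varphi$, $(\varphi\to\psi)\wedge(\psi\to\varphi)$ by $\varphi\leftrightarrow\psi$, $\bot\release_\ell\varphi$ by $\square\varphi$, and $\neg\nxt\top$ by $\final$.

For a length $\lambda\in\mathbb{N}\cup\{\omega\}$, the \emph{time points} are the elements of $[0..\lambda)=\{k\in\mathbb{N}\mid k<\lambda\}$.
An \emph{HT-trace} $\M=\tuple{\bH,\bT}$ over $\A$ assigns sets $H_k\subseteq T_k\subseteq\A$ to each time point $k$.
It is \emph{total} if $\bH=\bT$.
We write $\M^t$ for $\tuple{\bT,\bT}$ and order the truth values by $\bot<\top$.

\begin{definition}[Satisfaction]\label{def:sat}
The truth value $\M(k,\varphi)\in\{\bot,\top\}$ of $\varphi$ at a time point $k$ is defined as follows.
\begin{enumerate}
\item $\M(k,\bot)=\bot$ and $\M(k,\top)=\top$, while $\M(k,a)=\top$ iff $a\in H_k$.
\item $\M(k,\alpha\wedge\beta)=\M(k,\alpha)\wedge\M(k,\beta)$, and likewise for $\vee$.
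\item\label{sat:imp} $\M(k,\alpha\to\beta)=\top$ iff $\M(k,\alpha)\le\M(k,\beta)$ and $\M^t(k,\alpha)\le\M^t(k,\beta)$.
\item\label{sat:step} $\M(k,X\alpha)$ is $\M(k+d,\alpha)$ if $k+d$ is a time point, and $e$ otherwise.
\item\label{sat:bin} With $x_i=\M(k+id,\alpha)$, $y_j=\M(k+jd,\beta)$ and $J=\{j\in\mathbb{N}\mid j<n,\ k+jd\in[0..\lambda)\}$,
\[
  \M(k,\alpha\otimes_n\beta)=\bigoplus_{j\in J}\,(x_0\odot\dots\odot x_{j-1}\odot y_j).
\]
\end{enumerate}
We write $\M,k\models\varphi$ if $\M(k,\varphi)=\top$.
\end{definition}
Item~\ref{sat:bin} consists of the four original clauses, with ``for some'' and ``for all'' written as $\vee$ and $\wedge$.\footnote{Cabalar et al.\ (2020b) read $\ell$ as $\lambda$. This gives the same set $J$, since $j<\lambda$ whenever $k$ and $k+jd$ are time points. They introduce $\top$, $\wnxt$ and $\wprv$ as abbreviations, with the truth values above. Their translation treats these as primitive, and so do we.}
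In particular, $\square\varphi$ holds at $k$ iff $\varphi$ holds at all time points from $k$ on.
The formula $\final$ holds at $k$ iff $k+1=\lambda$.

An HT-trace is a \emph{model} of a theory $\Gamma$ if it satisfies every formula of $\Gamma$ at time point $0$.
For $\lambda=0$ no formula has a model, so we assume $\lambda\ge1$ throughout.
An \emph{equilibrium model} is a total model $\tuple{\bT,\bT}$ such that no other model has second component $\bT$.
The models and the equilibrium models of length $\lambda$ form the sets $\MHT(\Gamma,\lambda)$ and $\MEL(\Gamma,\lambda)$.

Given $\M$, we write $\varphi\approx_k\psi$ if $\M(k,\varphi)=\M(k,\psi)$ and $\M^t(k,\varphi)=\M^t(k,\psi)$.
This is an equivalence relation, and item~\ref{sat:imp} gives
\begin{equation}\label{eq:iff}
  \M,k\models\varphi\leftrightarrow\psi \quad\text{iff}\quad \varphi\approx_k\psi .
\end{equation}

We need two familiar properties, which hold for HT-traces $\M$ of any length.

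\begin{proposition}[Persistence]\label{prop:pers}
For any formula $\varphi$ and time point $k$, we have $\M(k,\varphi)\le\M^t(k,\varphi)$.
\end{proposition}

For $\mu=\alpha\otimes_n\beta$ with $n>1$, which includes $n=\ell$, we put
\[
  \mu'=X(\alpha\otimes_{n-1}\beta).
\]
The \emph{unfolding} $u(\mu)$ of a compound formula $\mu$ is given in Table~\ref{tab:unfold}, whose last column is used in the next section.

\begin{table}[ht]
\[
\begin{array}{l|l|l}
  \mu & u(\mu) & u^*(\mu)\\ \hline
  \alpha\bowtie\beta & \alpha\bowtie\beta & \Lab{\alpha}\bowtie\Lab{\beta}\\
  X\alpha & X\alpha & X\Lab{\alpha}\\
  \alpha\otimes_n\beta,\ n\le0 & e & e\\
  \alpha\otimes_1\beta & \beta & \Lab{\beta}\\
  \alpha\otimes_n\beta,\ n>1 & \beta\oplus(\alpha\odot\mu') & \Lab{\beta}\oplus(\Lab{\alpha}\odot\Lab{\mu'})
\end{array}
\]
\caption{Unfoldings and their labeled versions.}\label{tab:unfold}
\end{table}

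\begin{proposition}[Unfolding]\label{prop:unfold}
For any compound formula $\mu$ and time point $k$, we have $\mu\approx_k u(\mu)$.
\end{proposition}

\section{From Metric to Temporal Equilibrium Logic}\label{sec:translation}

A formula is \emph{temporal} if all its bounds are $\ell$.
The logic THT interprets such formulas by the clauses of Definition~\ref{def:sat} without the condition $j<n$ (Aguado et al.\ 2023, Definition~1).
We write $\THT(\Gamma,\lambda)$ for the resulting set of models.

\paragraph{Language-extending translation.}
Fix a metric formula $\varphi$ over $\A$.

\begin{definition}[Closure]
The closure $\cl(\varphi)$ is the least set that contains $\varphi$, the operands of each of its members, and $\mu'$ for each member $\mu=\alpha\otimes_n\beta$ with $n>1$.
\end{definition}

Each compound $\mu\in\cl(\varphi)$ receives a fresh atom $\Lab{\mu}$ as its \emph{label}.
Atoms, $\bot$ and $\top$ are their own labels.
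Adding the fresh atoms to $\A$ gives the alphabet $\A^\varphi$.
If $\mu=X\alpha$, its \emph{definition} $\df(\mu)$ consists of two formulas:
\[
\begin{array}{l|ll}
  \mu & \multicolumn{2}{c}{\df(\mu)}\\ \hline
  \nxt\alpha  & \wnxt\square(\prv\Lab{\mu}\leftrightarrow\Lab{\alpha}) & \square(\final\to\neg\Lab{\mu})\\
  \wnxt\alpha & \wnxt\square(\prv\Lab{\mu}\leftrightarrow\Lab{\alpha}) & \square(\final\to\Lab{\mu})\\
  \prv\alpha  & \wnxt\square(\Lab{\mu}\leftrightarrow\prv\Lab{\alpha}) & \neg\Lab{\mu}\\
  \wprv\alpha & \wnxt\square(\Lab{\mu}\leftrightarrow\prv\Lab{\alpha}) & \Lab{\mu}
\end{array}
\]
For any other compound $\mu$, it consists of the formula $\square(\Lab{\mu}\leftrightarrow u^*(\mu))$.\footnote{This is Table~1 of Cabalar et al.\ (2020b), completed by the cases left implicit there: the Boolean connectives, handled as in their Table~2, and the trivial bounds $n\le0$.}
Let $\Delta(\varphi)$ be the union of $\df(\mu)$ over all compound $\mu\in\cl(\varphi)$.
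The translation of $\varphi$ is the temporal theory
\[
  \upsilon(\varphi)=\{\Lab{\varphi}\}\cup\Delta(\varphi).
\]

\paragraph{Correctness on finite traces.}
Although the definitions differ in shape, they all express the same equation.

\begin{proposition}[Definitions]\label{prop:df}
Let $\mu\in\cl(\varphi)$ be compound.
An HT-trace over $\A^\varphi$, of any length, is a model of $\df(\mu)$ iff $\Lab{\mu}\approx_k u^*(\mu)$ for all time points $k$.
\end{proposition}

An \emph{error} of an HT-trace over $\A^\varphi$ is a pair $(\mu,k)$ of a formula $\mu\in\cl(\varphi)$ and a time point $k$ such that $\Lab{\mu}\not\approx_k\mu$.

\begin{proposition}[Labels]\label{prop:labels}
An HT-trace over $\A^\varphi$ of finite length is a model of $\Delta(\varphi)$ iff it has no errors.
\end{proposition}

For illustration, let $\mu_n=\mathit{wait}\until_n\mathit{served}$, so that $\mu_3$ is formula~\eqref{ex:wait}.
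In a model of $\Delta(\mu_3)$, an error $(\mu_3,k)$ would force in turn the errors
\[
  (\nxt\mu_2,k),\quad(\mu_2,k+1),\quad(\nxt\mu_1,k+1),\quad(\mu_1,k+2),\quad(\mathit{served},k+2).
\]
The last is impossible, since an atom is its own label.
With $\ell$ in place of $3$ the bound never decreases, and the chain is stopped by the end of the trace instead.

We can now state Theorem~2 of Cabalar et al.\ (2020b), adding that the correspondence is one-to-one.
Models of $\varphi$ are taken over $\A$ and models of $\upsilon(\varphi)$ over $\A^\varphi$.
The \emph{restriction} $|_{\A}$ intersects all sets $H_k$ and $T_k$ with $\A$.

\begin{theorem}\label{thm:main}
For any metric formula $\varphi$ over $\A$ and any finite length $\lambda$,
\[
  \MHT(\varphi,\lambda)=\MHT(\upsilon(\varphi),\lambda)|_{\A}=\THT(\upsilon(\varphi),\lambda)|_{\A}.
\]
Moreover, restriction to $\A$ is a bijection from $\MHT(\upsilon(\varphi),\lambda)$ onto $\MHT(\varphi,\lambda)$.
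\end{theorem}

\begin{corollary}[Strong faithfulness]\label{cor:faithful}
For any metric formula $\varphi$ and metric theory $\Gamma$ over $\A$ and any finite length $\lambda$, restriction to $\A$ is a bijection from $\MEL(\upsilon(\varphi)\cup\Gamma,\lambda)$ onto $\MEL(\{\varphi\}\cup\Gamma,\lambda)$.
\end{corollary}

\paragraph{Infinite traces.}
Finiteness cannot simply be dropped.
The formula $\varphi=\top\until_\ell\bot$ has no model, yet the infinite total trace in which $\Lab{\varphi}$ and $\Lab{\nxt\varphi}$ hold everywhere is a model of $\upsilon(\varphi)$.
The unbounded future operators are the only obstacle.

\begin{corollary}\label{cor:infinite}
If neither $\until_\ell$ nor $\release_\ell$ (and hence no $\square$) occurs in $\varphi$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:faithful} also hold for $\lambda=\omega$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

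We have derived the correctness of $\upsilon$ on finite traces directly from the satisfaction relation.
Three choices shorten the proof.
Comparing formulas by $\approx_k$ removes the three-valued semantics and the induction showing its adequacy.
Reading each binary operator as a sum of products turns eight unfolding laws into one step of Horner's rule.
Ignoring bounds when measuring formulas lets one minimal counterexample cover all operators, so that no ranking of the closure has to be constructed.

The proof of Cabalar et al.\ (2020b) rests on their Propositions~3, 6, 7, 9 and~14, followed by a further case analysis.
Their Proposition~14 is essentially one direction of our Proposition~\ref{prop:labels}.
It is argued by structural induction, but for $\mu=\alpha\until_\ell\beta$ the hypothesis is applied to the larger formula $\nxt\mu$.
Finiteness is never invoked there, although the example $\top\until_\ell\bot$ shows that it is needed.

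We know of no other proof of this theorem, but there are several related translations.
All follow Tseitin (1968), and the closure goes back to Fischer and Ladner (1979).
The three-valued method is due to Cabalar (2010) and was applied to dynamic formulas by Cabalar et al.\ (2020a).
The closest recent work is that of Di\'eguez et al.\ (2026), who translate metric formulas over timed traces into metric logic programs.
They also use a three-valued semantics, in which~\eqref{eq:iff} appears as an equality of truth values.
They already point out that structural induction alone does not suffice for the closure.
Becker et al.\ (2026) label subformulas only, but their language lacks the binary temporal operators and their labeled programs still contain metric ones.

The ingredients of our proof are classical, and what we add is their short combination.
The unfolding laws are standard in LTL, and Cabalar et al.\ (2018) already derive one from another by duality.
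That equations referring to neighboring positions determine their solution on a finite trace, provided no value depends on itself, underlies the stream language LOLA (D'Angelo et al.\ 2005).
The failure of this on infinite traces is the reason for acceptance conditions in automata for LTL (Vardi and Wolper 1994).
Corollary~\ref{cor:faithful} is in the spirit of the lemma on explicit definitions of Ferraris (2005).
It remains to be seen how far the translations for timed traces and dynamic formulas can be treated in the same way.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proofof}{Proposition~\ref{prop:pers}}
We use induction on $\varphi$.
For atoms, we have $H_k\subseteq T_k$.
For an implication, the condition for $\M^t$ is part of the condition for $\M$.
Every other clause of Definition~\ref{def:sat} is monotone in the values of the operands.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:unfold}}
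Only $\mu=\alpha\otimes_n\beta$ needs an argument.
In item~\ref{sat:bin}, if $n\le0$ then $J=\emptyset$ and the value is $e$.
If $n=1$ then $J=\{0\}$ and the value is $y_0$.
If $n>1$, distributivity gives
\[
  \M(k,\mu)=y_0\oplus\Bigl(x_0\odot\bigoplus_{j\in J,\ j\ge1}(x_1\odot\dots\odot x_{j-1}\odot y_j)\Bigr).
\]
The inner $\bigoplus$ is $\M(k+d,\alpha\otimes_{n-1}\beta)$ if $k+d$ is a time point.
Otherwise it is empty and equals $e$.
In both cases it is $\M(k,\mu')$, by item~\ref{sat:step}.
Hence $\M(k,\mu)=\M(k,u(\mu))$ for every HT-trace $\M$, and so also for $\M^t$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:df}}
Unless $\mu=X\alpha$, this is immediate from~\eqref{eq:iff}.
So let $\mu=X\alpha$.
The prefix $\wnxt\square$ asserts a formula at all time points other than $0$.
By~\eqref{eq:iff}, the first formula of $\df(\mu)$ therefore equates $\Lab{\mu}$ at $k$ with $\Lab{\alpha}$ at $k+d$, in both $\M$ and $\M^t$, whenever $k$ and $k+d$ are time points.
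That is, it says $\Lab{\mu}\approx_k X\Lab{\alpha}$ for these $k$.

The only time point $k$ left over is $0$ if $d=-1$, and the last one, should it exist, if $d=+1$.
There $X\Lab{\alpha}\approx_k e$.
The second formula of $\df(\mu)$ constrains this point only.
Since $H_k\subseteq T_k$, it says $\Lab{\mu}\notin T_k$ if $e=\bot$ and $\Lab{\mu}\in H_k$ if $e=\top$, which in both cases means $\Lab{\mu}\approx_k e$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:labels}}
Let $\mu\in\cl(\varphi)$ be compound and let $k$ be a time point.
If $\mu=X\alpha$, we say that $(\mu,k)$ \emph{reads} $(\alpha,k+d)$, provided $k+d$ is a time point, and nothing else.
For any other $\mu$, it reads the pairs $(\nu,k)$ for which $\Lab{\nu}$ is displayed in the entry $u^*(\mu)$ of Table~\ref{tab:unfold}.
By items 1--\ref{sat:step} of Definition~\ref{def:sat}, the values of $u(\mu)$ at $k$ in $\M$ and $\M^t$ are a function of the values, in $\M$ and $\M^t$, of the pairs read.
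The values of $u^*(\mu)$ are the same function of the values of the corresponding labels.
With Proposition~\ref{prop:unfold}, this gives:
\begin{equation}\label{eq:local}
  \text{if $(\mu,k)$ reads no error, then } u^*(\mu)\approx_k u(\mu)\approx_k\mu .
\end{equation}

If there are no errors, then $\Lab{\mu}\approx_k\mu\approx_k u^*(\mu)$ for all such $\mu$ and $k$.
So the trace is a model of $\Delta(\varphi)$ by Proposition~\ref{prop:df}.

Conversely, take a model of $\Delta(\varphi)$.
In any error $(\mu,k)$, the formula $\mu$ is compound, and $\Lab{\mu}\approx_k u^*(\mu)$ by Proposition~\ref{prop:df}.
So, by~\eqref{eq:local}, \emph{every error reads an error}.
Suppose there is an error, and choose one, $(\mu,k)$, in which $\mu$ has the fewest connectives.
Here $\otimes_n$ counts as one connective, whatever $n$ is.
The operands of $\mu$ have fewer connectives and thus occur in no error.
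By Table~\ref{tab:unfold}, the only possibility left is that $\mu=\alpha\otimes_n\beta$ with $n>1$ and that $(\mu',k)$ is an error.
This in turn reads an error, so $k+d$ is a time point and
\[
  (\alpha\otimes_{n-1}\beta,\ k+d)
\]
is an error.
Its formula has the same number of connectives and the same direction $d$ as $\mu$, so the step can be repeated indefinitely.
Hence $k+jd$ is a time point for every $j\in\mathbb{N}$, which is impossible for finite $\lambda$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\M=\tuple{\bH,\bT}$ be an HT-trace of length $\lambda$ over $\A$.
Form $\M^+=\tuple{\bH^+,\bT^+}$ by adding to each $H_k$ the fresh atoms $\Lab{\mu}$ with $\M,k\models\mu$, and to each $T_k$ those with $\M^t,k\models\mu$.
By Proposition~\ref{prop:pers}, $\M^+$ is an HT-trace.
The fresh atoms do not affect formulas over $\A$, so $\M^+$ is the unique extension of $\M$ to $\A^\varphi$ without errors.
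By Proposition~\ref{prop:labels}, it is the unique extension that is a model of $\Delta(\varphi)$.
Also, $\M^+,0\models\Lab{\varphi}$ iff $\M,0\models\varphi$.
The models of $\upsilon(\varphi)$ are therefore exactly the traces $\M^+$ with $\M$ a model of $\varphi$.
This proves the first equality and the bijection.

The second equality holds because all bounds in $\upsilon(\varphi)$ are $\ell$, for which the condition $j<n$ is vacuous.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:faithful}}
Since $\Gamma$ is over $\A$, the map $\M\mapsto\M^+$ is also a bijection from the models of $\{\varphi\}\cup\Gamma$ onto those of $\upsilon(\varphi)\cup\Gamma$.
By construction, $\M^+$ is total iff $\M$ is, and $\bT$ and $\bT^+$ determine each other.
Hence $\M$ is total and shares its second component with no other model iff the same is true of $\M^+$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:infinite}}
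Finiteness was used only in the last sentence of the proof of Proposition~\ref{prop:labels}.
In the endless repetition obtained there, the bound stays above $1$ and the time point stays nonnegative.
This forces $n=\ell$ and $d=+1$.
But $\until_\ell$ or $\release_\ell$ occurs in $\cl(\varphi)$ only if it occurs in $\varphi$.
\end{proofof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aguado, F., Cabalar, P., Di\'eguez, M., P\'erez, G., Schaub, T., Schuhmann, A., and Vidal, C. 2023. Linear-time temporal answer set programming. \emph{Theory and Practice of Logic Programming 23}, 1. arXiv:2009.06544.
\item Becker, A., Cabalar, P., Di\'eguez, M., Hahn, S., Romero, J., and Schaub, T. 2026. Implementing metric temporal answer set programming. arXiv:2601.20735.
\item Cabalar, P. 2010. A normal form for linear temporal equilibrium logic. In \emph{Proceedings of JELIA'10}. Springer, 64--76.
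\item Cabalar, P., Di\'eguez, M., Laferriere, F., and Schaub, T. 2020a. Implementing dynamic answer set programming over finite traces. In \emph{Proceedings of ECAI'20}. arXiv:2002.06916.
\item Cabalar, P., Di\'eguez, M., Schaub, T., and Schuhmann, A. 2020b. Towards metric temporal answer set programming. arXiv:2008.02038. Statement numbers and proofs refer to this version.
\item Cabalar, P., Kaminski, R., Schaub, T., and Schuhmann, A. 2018. Temporal answer set programming on finite traces. \emph{Theory and Practice of Logic Programming 18}, 3--4, 406--420.
\item D'Angelo, B., Sankaranarayanan, S., S\'anchez, C., Robinson, W., Finkbeiner, B., Sipma, H., Mehrotra, S., and Manna, Z. 2005. LOLA: Runtime monitoring of synchronous systems. In \emph{Proceedings of TIME'05}. IEEE, 166--174.
\item Di\'eguez, M., Hahn, S., Schaub, T., and St\'ephan, I. 2026. Reducing arbitrary metric temporal formulas into logic programs under answer set semantics. arXiv:2605.30618.
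\item Ferraris, P. 2005. Answer sets for propositional theories. In \emph{Proceedings of LPNMR'05}. Springer, 119--131.
\item Fischer, M. and Ladner, R. 1979. Propositional dynamic logic of regular programs. \emph{Journal of Computer and System Sciences 18}, 2, 194--211.
\item Heyting, A. 1930. Die formalen Regeln der intuitionistischen Logik. \emph{Sitzungsberichte der Preussischen Akademie der Wissenschaften}, 42--56.
\item Pearce, D. 1997. A new logical characterisation of stable models and answer sets. In \emph{Proceedings of NMELP'96}. Springer, 57--70.
\item Pnueli, A. 1977. The temporal logic of programs. In \emph{Proceedings of FOCS'77}. IEEE, 46--57.
\item Tseitin, G. 1968. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 115--125.
\item Vardi, M. and Wolper, P. 1994. Reasoning about infinite computations. \emph{Information and Computation 115}, 1, 1--37.
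\end{list}

\end{document}
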